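# Accelerated Quasigradient Methods for Convex Linear-Quadratic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the convex linear-quadratic problem with a cost linear in the control and an arbitrary convex compact control set. Suppose that the squared $L^2$ error of the trajectory is at most a constant times the power $\theta\in[0,1]$ of the error in the functional. This allows singular arcs, and it holds with $\theta=1$ if the state weight is uniformly positive definite. Under this condition the conditional quasigradient method has error $O(k^{-2/(2-\theta)})$ after $k$ iterations, and for $\theta=1$ this order is exact in the worst case. A modification requiring four Cauchy problems per iteration has error $O(k^{-4/(2-\theta)})$. For $\theta=1$ this is $O(k^{-4})$, against the worst-case order $k^{-2}$ of accelerated gradient projection. The modification uses the constants of the growth condition; without them a logarithmic factor is lost.

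**Key words:** quasigradient; singular control; rate of convergence; acceleration

## 1 Introduction

Quasigradient methods correct the gradient by a term proportional to the phase increment, so that the new control is obtained by feedback [1, 2]. Wang, Li and Srochko [1, Theorem 3] showed that these methods give a minimizing sequence in the convex linear-quadratic (LQ) problem, but they gave no rate. Related nonlocal procedures are studied in [3–5].

For the usual gradient procedures the general estimate of the error in the functional is $O(k^{-1})$ [6–8]. Faster rates, including geometric ones, are known under growth conditions in a norm of the control or for strongly convex feasible sets [6–10]. Such growth conditions fail if the optimal control stays away from the boundary of the control set on some interval, because rapid oscillations there hardly change the cost. For this singular case, the best general estimate known to us for a gradient-type method in function space is the $O(k^{-2})$ of accelerated gradient projection [11, 12]. For a fixed initial control it can be refined to $o(k^{-2})$ [13].

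In this paper we show that feedback improves both exponents under a growth condition on the *trajectory* alone. In the main case it doubles them. We count iterations, each consisting of a fixed number of Cauchy problems. No comparison is claimed with shooting, which needs the arc structure and a good initial guess [14], or with interior point algorithms for discretized problems [15].

The construction has a classical counterpart. For unconstrained grid equations, symmetric triangular splitting with polynomial acceleration reduces the iteration count to the fourth root of the condition number [16, 17]. The symmetric Gauss–Seidel theorem of [18] admits a nonsmooth term in one block, whereas a control is constrained at every instant. We overcome this by a linear backward correction, an idea used in splitting methods [19, 20], combined with Nesterov's extrapolation [11] and restarts [21].

With time normalized to $T=[0,1]$, the problem is

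$$\Phi(u)=\langle c,x(1)\rangle+\tfrac12\langle x(1),Dx(1)\rangle+\int_T\big(\langle b,u\rangle+\langle a,x\rangle+\tfrac12\langle x,Qx\rangle\big)\,dt\to\min,\tag{1}$$

$$\dot x=A(t)x+B(t)u+f(t),\qquad x(0)=x^0\in\mathbb R^n,\tag{2}$$

$$u\in V=\{u\in L^2(T;\mathbb R^r):\ u(t)\in U\ \text{a.e.}\}.\tag{3}$$

The functions $A,B,Q,a,b,f$ are bounded and measurable. The matrices $D$ and $Q(t)$ are symmetric and positive semidefinite. The set $U$ is nonempty, convex and compact, with diameter $R$. We use measurable controls so that the minimum $\Phi^*$ is attained. It equals the infimum over the piecewise continuous controls of [1].

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the product and norm of $L^2(T)$, and put $E(u)=\Phi(u)-\Phi^*$. For $\theta\in[0,1]$, the growth condition requires a constant $\Gamma$ such that for each $u\in V$ some optimal control $u^*$ satisfies

$$\|x(\cdot,u)-x(\cdot,u^*)\|^2\le\Gamma E(u)^\theta.\tag{$G_\theta$}$$

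Here $E^0=1$. Lemma 4 and Theorems 1 and 3 give the following bounds for $E$. Nothing is assumed about the structure of the optimal control.

| Assumption | $\theta$ | Conditional method of [1] | Accelerated method |
|---|---|---|---|
| None | $0$ | $O(k^{-1})$ | $O(k^{-2})$ |
| $A,B,Q$ constant, system left invertible of order $q$ | $1/q$ | $O(k^{-2q/(2q-1)})$ | $O(k^{-4q/(2q-1)})$ |
| $Q$ uniformly positive definite, or $B$ Lipschitz and $B^{\mathrm T}QB$ uniformly positive definite | $1$ | $O(k^{-2})$ | $O(k^{-4})$ |

The first row recovers the classical orders, and the other two improve them. Theorem 2 shows that neither the methods of [1] nor accelerated gradient projection can improve on $k^{-2}$ uniformly in the initial control, even when $\theta=1$.

Below, $C$ denotes constants independent of the controls and of the iteration number.

## 2 Quasigradient methods and their acceleration

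The Pontryagin function of the problem has the derivative $H_u(\psi,t)=B^{\mathrm T}\psi-b$. For any $u\in L^2$, admissible or not, define $\psi(t,u)$ and the symmetric matrix $\Psi(t)$ by

$$\dot\psi=-A^{\mathrm T}\psi+a+Qx(t,u),\qquad \psi(1)=-c-Dx(1,u),$$

$$\dot\Psi=-A^{\mathrm T}\Psi-\Psi A+Q,\qquad \Psi(1)=-D.$$

The matrix $\Psi$ is independent of $u$ and is computed once. The gradient of $\Phi$ is $g(u)=-H_u(\psi(\cdot,u),\cdot)$.

For $d\in L^2$, let $\xi_d$ solve $\dot\xi=A\xi+Bd$, $\xi(0)=0$. Then

$$\Phi(u+d)-\Phi(u)=(g(u),d)+\tfrac12(Kd,d),$$

where the Hessian $K\ge0$ is given by

$$(Kd,e)=\langle\xi_d(1),D\xi_e(1)\rangle+(\xi_d,Q\xi_e).$$

If $u\in V$, $u^*$ is optimal and $e=u-u^*$, then $(g(u^*),e)\ge0$. Consequently

$$\|Q^{1/2}\xi_e\|^2\le(Ke,e)\le2E(u),\qquad \|Ke\|^2\le2\|K\|E(u).\tag{4}$$

Following [1], put

$$p(x,t)=\psi(t,u)+\Psi(t)(x-x(t,u)).\tag{5}$$

Introduce the Volterra operator $Ld=-B^{\mathrm T}\Psi\xi_d$. Along the trajectory $x(t,u+d)$, the quasigradient $H_u(p(x,t),t)$ equals $-(g(u)+Ld)$. The next lemma is the increment formula of [1] in operator form.

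**Lemma 1** We have $K=L+L^*$. In particular, $(Ld,d)\ge0$ and

$$\Phi(u+d)-\Phi(u)=(g(u)+Ld,d),\qquad u,d\in L^2.\tag{6}$$

**Proof** The equation for $\Psi$ gives

$$\frac d{dt}\langle\xi_d,\Psi\xi_e\rangle=\langle\xi_d,Q\xi_e\rangle-\langle d,Le\rangle-\langle Ld,e\rangle.$$

Integration over $T$ yields $(Kd,e)=(Ld,e)+(d,Le)$. ∎

**The basic methods.** Let $u\in V$, $\alpha\in[0,1]$ and $\varepsilon\ge0$. Choose

$$\bar u(x,t)\in\arg\max_{v\in U}\Big\{\langle H_u(p(x,t),t),v\rangle-\frac\varepsilon2|v-u(t)|^2\Big\},$$

and close system (2) by the feedback $u+\alpha(\bar u-u)$. The values $\varepsilon=0$ and $\varepsilon=1$ give the conditional and projection methods of [1]. For $\varepsilon=0$ the closed system is understood as a differential inclusion, so sliding modes are allowed.

The controls realized by this feedback are exactly those of the form $u_\alpha=u+\alpha d$, where $u+d\in V$ and

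$$(g(u)+\alpha Ld+\varepsilon d,\ y-u-d)\ge0\quad\text{for all }y\in V.\tag{7}$$

A variational inequality with a continuous monotone operator on a nonempty closed bounded convex subset of a Hilbert space has a solution [22, Ch. III]. By Lemma 1, therefore, $u_\alpha$ exists. If it is not unique, any solution may be used. Taking $y=u$ in (7) and using (6) gives $\Phi(u_\alpha)\le\Phi(u)$.

**Lemma 2** For every optimal control $u^*$,

$$E(u_\alpha)\le(1-\alpha)E(u)+\alpha^2R\,\|L^*(u-u^*)\|+\tfrac14\alpha\varepsilon R^2.$$

**Proof** Put $e=u^*-u$. By (6), and by (7) with $y=u^*$,

$$\Phi(u_\alpha)-\Phi(u)=\alpha(g(u)+\alpha Ld,d)\le\alpha\big[(g(u),e)+\alpha(d,L^*e)+\varepsilon(d,e-d)\big].$$

Convexity gives $(g(u),e)\le-E(u)$. Also $\|d\|\le R$ and $(d,e-d)\le\|e\|^2/4\le R^2/4$. ∎

**The accelerated method.** One cycle is defined by a control $u\in V$, a number $\varepsilon>0$ and a length $m\ge1$. Set $v^0=z^0=u$. For $i=0,\dots,m-1$, perform the following iteration.

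1) *Extrapolation.* Put

$$w^i=\frac{i}{i+2}\,v^i+\frac2{i+2}\,z^i.$$

Find $x(t,w^i)$ and $\psi(t,w^i)$, and form $p(x,t)$ by (5) with $w^i$ in place of $u$.

2) *Quasigradient step.* Solve system (2) with the feedback

$$P_U\big(w^i(t)+\varepsilon^{-1}H_u(p(x,t),t)\big),$$

where $P_U$ is the Euclidean projection. Denote the realized control by $v^{i+1}$, and put $d^i=v^{i+1}-w^i$.

3) *Backward correction.* Solve

$$\dot\chi=-A^{\mathrm T}\chi+\Psi B\,(d^i-\varepsilon^{-1}B^{\mathrm T}\chi),\qquad\chi(1)=0,$$

and put

$$s^i=d^i-\varepsilon^{-1}B^{\mathrm T}\chi,\qquad z^{i+1}=z^i+(i+1)s^i.$$

The result of the cycle is $\mathcal A(u,\varepsilon,m)=v^m$. Each iteration contains four Cauchy problems of dimension $n$. Their right-hand sides are globally Lipschitz in the unknown, so they are uniquely solvable. The controls $v^i$ are admissible, while $w^i$ and $z^i$ need not be.

**Lemma 3** For every $y\in V$,

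$$\Phi(v^m)-\Phi(y)\le\frac{\|(\varepsilon I+L^*)(u-y)\|^2}{\varepsilon\,m(m+1)}.\tag{8}$$

**Proof** Put $Z=\varepsilon I+L$. We first check that steps 2) and 3) give

$$(g(w^i)+Zd^i,\ v-v^{i+1})\ge0\quad(v\in V),\qquad Z^*s^i=\varepsilon d^i.\tag{9}$$

The inequality characterizes the projection $v^{i+1}=P_U\big(w^i-\varepsilon^{-1}(g(w^i)+Ld^i)\big)$. For the equality, take any $e\in L^2$ and integrate

$$\frac d{dt}\langle\chi,\xi_e\rangle=\langle B^{\mathrm T}\chi,e\rangle-\langle s^i,Le\rangle.$$

The boundary terms vanish. Hence $L^*s^i=B^{\mathrm T}\chi=\varepsilon(d^i-s^i)$, as required.

For $v\in V$, formula (6), convexity and (9) imply

$$\begin{aligned}\Phi(v^{i+1})-\Phi(v)&\le(g(w^i)+Ld^i,d^i)-(g(w^i),v-w^i)\\&\le(Zd^i,v-v^{i+1})+(Ld^i,d^i)\\&=(Zd^i,v-w^i)-\varepsilon\|d^i\|^2.\end{aligned}\tag{10}$$

Let $\sigma_i=i(i+1)/4$ and $\tau_i=(i+1)/2$. Then

$$\sigma_{i+1}=\sigma_i+\tau_i,\qquad\tau_i^2\le\sigma_{i+1},\qquad\sigma_{i+1}w^i=\sigma_iv^i+\tau_iz^i.$$

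Put $\Delta_i=\Phi(v^i)-\Phi(y)$ and $\rho^i=Z^*(z^i-y)$. Add (10) for $v=v^i$ and for $v=y$, with weights $\sigma_i$ and $\tau_i$. This gives

$$\sigma_{i+1}\Delta_{i+1}-\sigma_i\Delta_i\le-\tau_i(d^i,\rho^i)-\varepsilon\sigma_{i+1}\|d^i\|^2.$$

By (9), $\rho^{i+1}=\rho^i+2\varepsilon\tau_id^i$, so

$$\frac{\|\rho^{i+1}\|^2-\|\rho^i\|^2}{4\varepsilon}=\tau_i(d^i,\rho^i)+\varepsilon\tau_i^2\|d^i\|^2.$$

Thus $\sigma_i\Delta_i+\|\rho^i\|^2/(4\varepsilon)$ does not increase. Since $\sigma_0=0$, estimate (8) follows. ∎

**Remark 1** The large gain $1/\varepsilon$ is compatible with an explicit grid realization. Let $\Pi$ be the orthogonal projector onto step functions on a uniform grid of step $h$, and let $\kappa$ bound the kernel of $L$. The operator $\Pi L\Pi$ is block triangular, and its diagonal blocks have norm at most $\kappa h$. Replace these blocks by $\kappa hI$ and call the result $L_h$. On step functions,

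$$(Ld,d)\le(L_hd,d),\qquad\|L_h^*d\|\le\|L^*d\|+2\kappa h\|d\|.$$

Relations (9), with $\Pi g$ and $L_h$ in place of $g$ and $L$, are solved cell by cell with one projection per cell. The proof of Lemma 3 needs (6) only as an upper bound. So for step functions $u,y\in V$, estimate (8) holds with the numerator

$$\big((\varepsilon+2\kappa h)R+\|L^*(u-y)\|\big)^2.$$

For $h\le\varepsilon$, the grid only multiplies the term $\varepsilon R$ by a constant.

## 3 The rate of convergence for the convex LQ-problem

We begin with conditions on the coefficients that imply $(G_\theta)$.

**Lemma 4**

a) Condition $(G_0)$ always holds.

b) Condition $(G_1)$ holds if $Q(t)\ge\gamma I$ for some $\gamma>0$. It also holds if $B$ is Lipschitz and $B^{\mathrm T}QB\ge\gamma I$ (the strengthened Kelley condition).

c) Let $A,B,Q$ be constant, and put $G(s)=Q^{1/2}(sI-A)^{-1}B$. Suppose that the system is left invertible of order $q\ge1$, meaning that $W(s)G(s)=s^{-q}I$ for some proper rational matrix $W$. Then $(G_{1/q})$ holds.

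**Proof** Part a) follows from the boundedness of the trajectories. The first assertion of b) follows from (4).

For the rest we use Goh's substitution [23]. Let $e=u-u^*$, $Y(t)=\int_0^te$ and $\eta=\xi_e-BY$. For Lipschitz $B$,

$$\dot\eta=A\eta+(AB-\dot B)Y,\qquad\eta(0)=0.$$

Gronwall's inequality gives $\|\xi_e\|\le C\|Y\|$. It remains to estimate $\|Y\|$.

If $B^{\mathrm T}QB\ge\gamma I$, then $|Y|\le C(|Q^{1/2}\xi_e|+|\eta|)$. Inserting this into the equation for $\eta$ and applying Gronwall's inequality gives $\max_T|\eta|\le C\|Q^{1/2}\xi_e\|$. By (4), $\|Y\|^2\le CE(u)$. This proves b).

In case c), let $Y_q$ be the $q$-fold primitive of $e$ with zero initial values. The proper matrix $W$ defines a bounded causal operator on $L^2(T)$, which maps $Q^{1/2}\xi_e$ to $Y_q$. Hence $\|Y_q\|^2\le CE(u)$. Moreover, $\|Y_q\|_{H^q}\le CR$. The Sobolev interpolation inequality now gives

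$$\|Y\|=\|Y_q^{(q-1)}\|\le C\|Y_q\|^{1/q}\|Y_q\|_{H^q}^{1-1/q}\le CE(u)^{1/(2q)}.\qquad∎$$

Case c) applies whenever $G(s)$ has rank $r$ for some real $s$: take $W=s^{-q}(G^{\mathrm T}G)^{-1}G^{\mathrm T}$ with $q$ large. For a scalar control one may take the least $q$ with $QA^{q-1}B\ne0$, if such a $q$ exists. For example, Fuller's problem with a free right end has $q=2$.

The next estimate connects the growth condition with Lemmas 2 and 3. It shows that $L^*(u-u^*)$ is small near the minimum when $\theta>0$, even if $u-u^*$ is not.

**Lemma 5** Under $(G_\theta)$ there is a constant $\Lambda$ such that, for each $u\in V$ and the corresponding $u^*$,

$$\|L^*(u-u^*)\|^2\le\Lambda E(u)^\theta.$$

**Proof** Put $e=u-u^*$. By Lemma 1, $L^*e=Ke+B^{\mathrm T}\Psi\xi_e$. From (4) and $(G_\theta)$,

$$\|L^*e\|^2\le4\|K\|E(u)+2\|B^{\mathrm T}\Psi\|_\infty^2\,\Gamma E(u)^\theta.$$

Since $E$ is bounded on $V$, the assertion follows. ∎

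From now on, put

$$\nu=\frac2{2-\theta}\in[1,2].$$

**Theorem 1** Let $(G_\theta)$ hold. Let $u^k$ be generated from any $u^0\in V$ by the conditional quasigradient method. The step may be $\alpha_k=4/(k+4)$, or any step giving at least as small a value of $\Phi$, such as the steepest descent step of [1]. Then

$$E(u^k)\le Ck^{-\nu},\qquad k\ge1.$$

The same estimate holds for the projection method with $\alpha_k=4/(k+4)$ and $0<\varepsilon_k\le\alpha_k^2$.

**Proof** Young's inequality gives $\alpha R\sqrt\Lambda\,E^{\theta/2}\le E/4+C\alpha^\nu$; for $\theta=0$ this is immediate. Thus, for $\varepsilon\le\alpha^2$, Lemmas 2 and 5 yield

$$E(u_\alpha)\le\big(1-\tfrac34\alpha\big)E(u)+C\alpha^{1+\nu}.$$

We sum this recursion as in the theory of contracting-point methods [24]. For $S_k=(k+1)(k+2)(k+3)$ we have $S_{k+1}(1-\frac34\alpha_k)=S_k$. Therefore

$$S_{k+1}E(u^{k+1})\le S_kE(u^k)+C(k+4)^{2-\nu}.$$

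It follows that $S_kE(u^k)\le6E(u^0)+Ck^{3-\nu}$, which proves the theorem. ∎

To examine the exactness of this estimate, consider the scalar problem

$$\Phi(u)=\tfrac12x(1)^2+\tfrac12\int_Tx^2dt,\qquad\dot x=u,\quad x(0)=0,\quad|u|\le1.\tag{11}$$

It satisfies $(G_1)$, and its solution $u^*=0$ is singular. For comparison we also consider inertial gradient projection:

$$u^{i+1}=P_U(w^i-\lambda_ig(w^i)),\qquad w^i=u^i+\beta_i(u^i-u^{i-1}),\qquad u^{-1}=u^0.\tag{12}$$

In (11) we have $\|K\|\ge4/3$. So the ranges $\beta_i\in[0,1]$, $\lambda_i\in[0,2]$ cover the accelerated methods of [11–13] with their usual step $1/\|K\|$.

**Theorem 2** For every $k\ge1$, problem (11) has a smooth initial control $u^0\in V$ such that

$$E(u^k)\ge(68k)^{-2}$$

in both of the following cases:

a) the basic quasigradient methods, with arbitrary $\alpha_i\in[0,1]$ and $\varepsilon_i\ge0$;

b) method (12), with arbitrary $\beta_i\in[0,1]$ and $\lambda_i\in[0,2]$.

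**Proof** Here $\Psi=t-2$ and $g(u)=Ku=x(1)+\int_t^1x$. Each interval $(j\pi,j\pi+\pi/2)$, $j\ge0$, contains a root of $\omega\tan\omega=1$. Choose a root $\omega\in[12k,17k]$ and put $u^0=\cos\omega t$. Direct calculation gives

$$Ku^0=\omega^{-2}u^0,\qquad\tfrac12\le\|u^0\|^2\le1.$$

It suffices to prove

$$(u^k,u^0)\ge\tfrac12\|u^0\|^2,\tag{13}$$

because then

$$E(u^k)\ge\frac{(u^k,u^0)^2}{2\omega^2\|u^0\|^2}\ge\frac1{16\omega^2}\ge(68k)^{-2}.$$

a) Consider one step from $u$ to $u_\alpha$. Write $x=x(\cdot,u)$, and put

$$\xi=x(\cdot,u_\alpha)-x,\qquad\phi=\frac{g(u)}{2-t},\qquad\zeta=\xi+\phi.$$

The pointwise form of (7) gives $\zeta\dot\xi\le0$ almost everywhere. Hence

$$\frac d{dt}|\zeta|\le|\dot\phi|-|\dot\xi|$$

almost everywhere on $\{\zeta\ne0\}$. The same inequality holds almost everywhere on $\{\zeta=0\}$, where $\dot\zeta=0$ and both sides vanish. Integration gives

$$\|u_\alpha-u\|_{L^1}\le|\phi(0)|+\int_T|\dot\phi|\,dt.$$

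We have $|g(u)|\le2\sqrt{\Phi(u)}$, $\|x\|\le\sqrt{2\Phi(u)}$ and

$$\dot\phi=-\frac{x}{2-t}+\frac{g(u)}{(2-t)^2}.$$

Thus $\|u_\alpha-u\|_{L^1}\le4\sqrt{\Phi(u)}$. The functional does not increase, and $\Phi(u^0)\le1/(2\omega^2)$. Therefore $\|u^k-u^0\|_{L^1}\le3k/\omega\le1/4$, which implies (13).

b) Put $\mu=2/\omega^2\le1/(72k^2)$. We show by induction that, for $i\le k$,

$$u^i=c_iu^0,\qquad0\le c_{i-1}-c_i\le i\mu,\qquad c_{-1}=c_0=1.$$

Suppose this holds up to some $i<k$. Then $w^i=c'u^0$ with $c_i-i\mu\le c'\le c_i$, and so $c'\in[1/2,1]$. The projection is inactive, and $c_{i+1}=(1-\lambda_i\omega^{-2})c'$. This gives the claim for $i+1$. Hence $c_k\ge1-\mu k^2\ge1/2$, and (13) follows. ∎

The accelerated method is not subject to this bound. We arrange its cycles in stages $j=0,1,\dots$, starting from any $u^{(0)}\in V$, in one of two ways.

1) *Tuned schedule.* Put

$$u^{(j+1)}=\mathcal A\big(u^{(j)},\ 2^{-\theta\nu j},\ M2^j\big).$$

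Here $M$ is any positive integer if $\theta<1$. If $\theta=1$, we require in addition that $M^2\ge64\Lambda$.

2) *Parameter-free schedule.* Compute $\mathcal A(u^{(j)},2^{-l},2^j)$ for $l=0,\dots,2j$. Let $u^{(j+1)}$ be a result with the least value of $\Phi$.

Let $\hat u^k$ be the last control $u^{(j)}$ available after $k$ iterations, counting the iterations of all cycles.

**Theorem 3** Let $(G_\theta)$ hold. For the tuned schedule,

$$E(\hat u^k)\le Ck^{-4/(2-\theta)},\qquad k\ge1.$$

For the parameter-free schedule,

$$E(\hat u^k)\le C\Big(\frac{\ln(k+1)}k\Big)^{4/(2-\theta)},\qquad k\ge1.$$

The constants do not depend on the initial control. In particular, under either assumption of Lemma 4 b), the tuned schedule has error $O(k^{-4})$.

**Proof** Lemma 3 with $y=u^*$ and Lemma 5 give

$$E(\mathcal A(u,\varepsilon,m))\le\frac2{m^2}\Big(\varepsilon R^2+\frac{\Lambda E(u)^\theta}\varepsilon\Big).\tag{14}$$

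For the tuned schedule put $N_j=4^{\nu j}E(u^{(j)})$. Since $\theta\nu+2=2\nu$ and $4^\nu\le16$, estimate (14) implies

$$N_{j+1}\le\frac{32}{M^2}\big(R^2+\Lambda N_j^\theta\big).\tag{15}$$

The right-hand side is at most $N_j/2+C$. For $\theta<1$ this follows from Young's inequality, and for $\theta=1$ from the choice of $M$. Since $N_0\le\sup_VE$, the sequence $N_j$ is bounded uniformly in $u^{(0)}$. Thus

$$E(u^{(j)})\le C\,2^{-2\nu j}.\tag{16}$$

If $\hat u^k=u^{(j)}$, then $k<M2^{j+1}$. This proves the first estimate.

For the parameter-free schedule, fix $M=2^{j_0}$ with $j_0\ge0$ and $M^2\ge128\Lambda$. This number is used only in the proof. The cycles of stage $j+j_0$ have length $M2^j$. Since $0\le\theta\nu\le2$, one of them has $\varepsilon$ within a factor $2$ of $2^{-\theta\nu j}$. Hence $N_j=4^{\nu j}E(u^{(j+j_0)})$ satisfies (15) with $64$ in place of $32$, and (16) follows again.

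If now $\hat u^k=u^{(j)}$, then $2^j-1\le k<(2j+1)2^{j+1}$. Therefore $2^{-j}\le C\ln(k+1)/k$, which proves the second estimate. ∎

**Remark 2** The discrepancy of the maximum principle is $\delta_0(u)=\max_{y\in V}(g(u),u-y)$. For $e=u-u^*$ we have $g(u)=g(u^*)+Ke$ and

$$(g(u^*),u-y)\le(g(u^*),e)\le E(u).$$

By (4), $\delta_0(u)\le E(u)+R\sqrt{2\|K\|E(u)}$. Under $(G_\theta)$, the discrepancy is thus $O(k^{-\nu/2})$ in Theorem 1 and $O(k^{-\nu})$ for the tuned schedule. This quantifies [1, Theorem 2] for convex problems.

## 4 Conclusion

The quasigradient correction is the causal half $L$ of the Hessian. Its adjoint, applied to the control error, is bounded through the errors in the trajectory and in the functional. This bound remains useful on singular arcs, where the control error itself may be large.

Under $(G_1)$ the conditional quasigradient method has the exact worst-case order $k^{-2}$. Extrapolation, one linear backward Cauchy problem per iteration and tuned restarts improve this to $O(k^{-4})$ for any convex compact control set. For every $\theta>0$, the accelerated exponent exceeds the classical value $2$.

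Without a growth condition we obtain only the classical orders. We have not determined whether the exponents of Theorem 3 are the best possible for feedback methods.
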